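# ESTER: Estimation with Sample-Tailored Error Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for a linear statistic of worst-case data observed through an arbitrary random sampling process. Some samples are far more informative than others, and for a general process it has been unclear what margin of error belongs to the sample actually drawn. We show that every process has a canonical standard error $s_\omega$, a function of the drawn sample $\omega$ that is computed by one concave program. Our estimator, ESTER, is a reweighted sum of the observations and lies within $s_\omega/\sqrt\delta$ of the target with probability at least $1-\delta$. Conversely, every procedure with this coverage, linear or not, has worst-case radius at least $s_\omega/200$ outside a set of samples of probability at most $2\delta$. At a fixed confidence level, one interval is therefore shortest up to a constant on nearly all samples at once. We extend the method to unknown sampling processes and determine the losses for which reweighting is always minimax up to a constant.

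## 1. Introduction

Many learning systems see only a random part of a fixed population. A server hears from the devices that happen to be online, a survey follows referrals through a social network, and an experiment reveals one potential outcome per subject. Participation can be uneven and strongly dependent, and there may be no credible model for the values. A natural approach is to treat the values as worst-case and rely only on the randomness of the collection process [1]. The usual estimators reweight the observations so that rarely seen units are not underrepresented [2].

The optimality theory for this setting concerns mean squared error, which is an average over all samples that might have been drawn. This average can say little about the sample in hand. Suppose that the sample is empty with probability $0.01$ and is otherwise a uniformly random set of $k$ units. For values in $[-1,1]$, every estimator of the mean has worst-case mean squared error at least $0.01$, although $99\%$ of samples allow accuracy $O(k^{-1/2})$. Minimizing the average can even damage the estimate on typical samples, as Section 5 shows.

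The classical remedy is to condition on a statistic that reflects the quality of the sample, such as its size [3–6]. A general process offers no evident statistic of this kind, and conditioning on the whole sample removes the randomness on which inference rests. What precision should then be attached to the realized sample? We formalize this long-standing question as follows.

> For an arbitrary sampling process, is there one valid confidence interval that is, up to a constant factor, as short as every other valid interval on nearly every sample?

**Contributions.** We answer this question affirmatively at every fixed confidence level, with length measured in the worst case over the values.

- We define a standard error $s_\omega$ for every sampling process and prove matching upper and lower bounds, sample by sample (Theorem 3). The constants do not depend on the process or the population size. Competitors may be nonlinear and randomized, and their radii may depend on the observed values.
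- For every Gaussian vector, we construct a bounded vector that is as hard to predict, in probability and up to a constant, from every subset of its coordinates (Lemma 2). This is the main technical step.
- If the process is unknown, exchangeable past participation patterns give finite-sample validity. With $O(n\log n)$ independent patterns on $n$ units, we recover the optimal radius up to a constant (Theorem 5).
- Among continuous monotone losses with a doubling condition, we show that reweighting is minimax up to a constant for every process if and only if the loss grows at most quadratically (Theorem 6).

ESTER first selects a Gaussian working model for the population. It chooses the model that maximizes the expected *logarithm* of the posterior variance of the target. It then reports a best linear prediction, together with the posterior standard deviation for the observed sample. The data need not follow the working model: the optimality condition of the logarithmic objective makes the reported error valid for all admissible data.

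## 2. Related Works

Chen, Valiant and Valiant [1] introduced the framework used here. They gave a semidefinite program whose estimator has worst-case mean squared error within $\pi/2$ of the best linear estimator, and they asked how linear estimators compare with arbitrary ones. The Gaussian posterior variance $d_V^2$ below, and the exchange of minimum and maximum that produces it, come from their work. They also gave a version that needs only draws from the process. Brown-Cohen [7] obtained faster algorithms, as well as a constant lower bound for processes satisfying a non-expansion condition.

For network experiments, Kandiros et al. [8] constructed designs, estimators and asymptotically valid intervals with rates governed by a conflict graph. Kandiros, Harshaw and Sävje [9] and Karwa and Airoldi [10] proved upper and lower bounds on minimax risks under interference. Aronow and Lopatto [11] studied minimax unbiased estimation with bounded outcomes. These optimality results concern risk averaged over samples. A lower bound on such a risk can be caused by rare events, so it does not imply a lower bound on the length of a confidence interval.

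Conditional inference is illustrated by Cox's example of a randomly chosen measuring instrument [3]. Holt and Smith [4], Rao [5] and Tillé [6] developed it for surveys, using conditioning statistics chosen for the problem at hand. For a fixed observation operator with Gaussian noise, Donoho [12] proved that affine intervals are nearly optimal; see also [13]. We know of no earlier sample-by-sample optimality result for general sampling processes. Our data classes are the quadratically convex classes of Donoho, Liu and MacGibbon [14], and we use their reduction to a box.

Several ideas in the proofs have other origins. The optimality condition of a logarithmic objective underlies log-optimal investment [15] and the numeraire e-variable [16]. Repeatedly truncating and renormalizing the remainder is a known route to Grothendieck's inequality [17, 18]. When nothing is observed, Lemma 2 is closely related to extensions of that inequality to exponents below one [19]. Our version holds conditionally on every set of coordinates, with a single distribution. Treating the current and past samples symmetrically is the device behind conformal prediction [20].

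## 3. Algorithm

The population is an unknown vector $x\in\mathcal X\subset\mathbb R^n$. The main example is the cube $\mathcal X=[-1,1]^n$. A *design* is a distribution $(p_\omega)$ on a finite set $\Omega$ of *draws*, with $p_\omega>0$. Each draw specifies an observed set $A_\omega\subseteq\{1,\dots,n\}$ and a vector $b_\omega\in\mathbb R^n$. The analyst sees $\omega$ and $x_{A_\omega}$, and must estimate
$$\theta=b_\omega^\top x .$$
This covers population means, means of random subpopulations, and treatment effects. In the last case, $x$ lists the potential outcomes.

A *procedure* returns an estimate $\hat\theta$ and a radius $r\ge0$. Both are measurable functions of $\omega$, of $x_{A_\omega}$, and of independent internal randomness. The procedure is *$\delta$-valid* if
$$\mathbb P(|\hat\theta-\theta|>r)\le\delta\qquad\text{for every }x\in\mathcal X .$$
Its *worst-case radius* $\bar r_\omega$ is the supremum of the radii it can return on the draw $\omega$.

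An estimator is *linear* if $\hat\theta=a_\omega^\top x$, where $a_\omega$ depends only on $\omega$ and is supported on $A_\omega$. These are the semilinear estimators of [1]. We write $\Delta_\omega=a_\omega-b_\omega$, so that the error is $\Delta_\omega^\top x$.

Let
$$\mathcal V=\big\{V\succeq0:\ (\sqrt{V_{11}},\dots,\sqrt{V_{nn}})\in\mathcal X\big\},$$
and define
$$d_V(A,b)^2=\min_{\operatorname{supp}a\subseteq A}(a-b)^\top V(a-b),\qquad d_V(\omega)=d_V(A_\omega,b_\omega).\tag{1}$$

If $b_\omega$ is supported on $A_\omega$, the target is observed exactly. For such draws we set $a_\omega=b_\omega$ and $s_\omega=0$, and we use the convention $0/0=0$. Let $\Omega_+$ denote the remaining draws.

> **Algorithm 1: ESTER**
>
> **Input:** the design, the class $\mathcal X$, and a level $\delta\in(0,1)$.
>
> *Before observing the values*
>
> 1. Find $V^\star\in\arg\max_{V\in\mathcal V}\sum_{\omega\in\Omega_+}p_\omega\log d_V(\omega)^2$, and set $s_\omega=d_{V^\star}(\omega)$.
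> 2. Find weights $(a_\omega)$ that minimize $\max_{V\in\mathcal V}\sum_{\omega\in\Omega_+}p_\omega\,\Delta_\omega^\top V\Delta_\omega/s_\omega^2$.
>
> *After observing $\omega$ and $x_{A_\omega}$*
>
> 3. Return $\hat\theta=a_\omega^\top x$ and $r=s_\omega/\sqrt\delta$.

**Remark 1.** For the cube, both steps are convex programs of size polynomial in $n$ and $|\Omega|$. In Step 1, the constraint $y\le d_V(A,b)^2$ is the linear matrix inequality
$$\begin{pmatrix}V_{AA}&(Vb)_A\\ (Vb)_A^\top& b^\top Vb-y\end{pmatrix}\succeq0 .$$
By Lemma 10, Step 2 amounts to minimizing $\operatorname{tr}\Lambda$ over weights and diagonal matrices $\Lambda\succeq\sum_\omega p_\omega\Delta_\omega\Delta_\omega^\top/s_\omega^2$.

Exact solutions are not essential. Suppose that Step 1 returns a feasible matrix with finite objective and Step 2 reaches the value $\beta$. Then the radius $s_\omega\sqrt{\beta/\delta}$ is valid, and the lower bounds of Theorem 3 hold for the computed $s_\omega$.

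## 4. Analysis

This section states the guarantees of ESTER. All proofs are in Appendix A.

**Preliminaries.** If $V$ is the Gram matrix of $v_1,\dots,v_n$, then $d_V(A,b)$ is the distance from $\sum_i b_iv_i$ to the span of $\{v_i:i\in A\}$. Equivalently, it is the conditional standard deviation of $b^\top G$ given $G_A$, where $G\sim N(0,V)$. By (1), the map $V\mapsto d_V(A,b)^2$ is concave and upper semicontinuous.

*Table 1: Scope of the guarantees.*

| Method | Designs | Criterion | Compared with |
|---|---|---|---|
| Affine inference [12] | Fixed operator, Gaussian noise | Risk and interval length | All procedures |
| Semidefinite weights [1, 7] | Arbitrary | Mean squared error | Linear estimators |
| ESTER | Arbitrary | Radius on each draw | All procedures |

**Assumptions and notations.**

**A1.** *Non-informative sampling:* the law of $\omega$ does not depend on $x$. The data may be chosen with full knowledge of that law.

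**A2.** *Quadratic convexity:* $\mathcal X=\{x:(x_1^2,\dots,x_n^2)\in\mathcal Q\}$. The set $\mathcal Q\subset\mathbb R_+^n$ is compact and convex, contains a strictly positive vector, and contains every nonnegative vector that lies coordinatewise below one of its elements.

A2 holds for boxes and for the moment classes $\frac1n\sum_i|x_i|^p\le1$ with $p\ge2$. Under A2, the set $\mathcal V$ is compact and convex. It contains a positive definite matrix, and it contains $xx^\top$ for every $x\in\mathcal X$. We write $\langle U,V\rangle=\operatorname{tr}(UV)$ for symmetric matrices.

**A bounded prior that is as unpredictable as a Gaussian.** Under a Gaussian prior, no estimator is likely to come much closer than $d_V(\omega)$ to the target. Gaussian data, however, do not lie in $\mathcal X$. Shrinking them until they fit in the cube can cost a factor $\sqrt{\log n}$.

Taking signs does not help either. If two coordinates have correlation $1-\tau^2$, the conditional standard deviation of one given the other is of order $\tau$. Yet one sign predicts the other exactly with probability $1-O(\tau)$. The following lemma avoids both losses.

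**Lemma 2.** *For every $V\succeq0$ there is a random vector $X$ with $|X_i|\le\sqrt{V_{ii}}$ for all $i$, such that*
$$\mathbb P\big(|h(X_A)-b^\top X|<\varepsilon\, d_V(A,b)\big)\le100\,\varepsilon$$
*for every set $A$, every $b\in\mathbb R^n$, every measurable $h$ and every $\varepsilon>0$.*

The vector $X$ is a weighted sum of clipped Gaussian layers. The covariance of each layer records the effect of clipping on the previous one. If clipping removes the uncertainty about a target in one layer, the next Gaussian layer must carry much more uncertainty about it. This cannot continue indefinitely, so some layer keeps its uncertainty.

**Validity and optimality.**

**Theorem 3.** *Assume A1 and A2. The function $s$ does not depend on the choice of the maximizer $V^\star$, and the following hold.*

*(i) The weights of ESTER satisfy*
$$\mathbb E\left[\frac{\Delta_\omega^\top V\Delta_\omega}{s_\omega^2}\right]\le1\qquad\text{for all }V\in\mathcal V.\tag{2}$$
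*In particular, $\mathbb E[(\hat\theta-\theta)^2/s_\omega^2]\le1$ for every $x\in\mathcal X$, and ESTER is $\delta$-valid.*

*(ii) There is a prior $\mu$ on $\mathcal X$ such that, for every estimator $\tilde\theta$, every fixed draw $\omega$ and every $\varepsilon>0$,*
$$\mathbb P_{x\sim\mu}\big(|\tilde\theta-\theta|<\varepsilon s_\omega\big)\le100\,\varepsilon .$$

*(iii) Every $\delta$-valid procedure satisfies, for all $\varepsilon>0$,*
$$\mathbb P_{x\sim\mu,\,\omega}(r<\varepsilon s_\omega)\le\delta+100\,\varepsilon,\qquad \mathbb P_\omega\big(\bar r_\omega<s_\omega/200\big)\le2\delta .$$

Thus the radius of ESTER is at most $200/\sqrt\delta$ times the worst-case radius of any valid competitor, outside a set of draws of probability at most $2\delta$. An exceptional set is unavoidable, since a competitor can spend its failure probability by reporting radius zero on a few draws. We have not optimized the constants. Section 5 examines the dependence on $\delta$.

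The theorem determines all attainable rates of convergence, including rates that depend on the sample.

**Corollary 4.** *Consider a sequence of problems satisfying A1 and A2, and let $\sigma_\omega>0$ be any function of the draw in each problem. There are estimators for which $(\tilde\theta-\theta)/\sigma_\omega$ is bounded in probability, uniformly over the data, if and only if $s_\omega/\sigma_\omega$ is bounded in probability.*

**Unknown designs.** Suppose that we have only past draws $\omega_1,\dots,\omega_{M-1}$, without their values, and a current draw $\omega_M$. We run Algorithm 1 on the empirical distribution of all $M$ draws, breaking ties by a rule that depends only on that distribution. Let $\hat s$ be the resulting standard error at $\omega_M$.

**Theorem 5.** *Assume A2, and suppose that the joint law of the draws does not depend on $x$. If the draws are exchangeable, this procedure is $\delta$-valid for every $M\ge1$. If they are independent draws from a design with standard error $s$, then for every $t>0$,*
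$$\mathbb P\big(\hat s>t\,s_{\omega_M}\big)\le\frac3{t^2}+\frac{n\log(2n)}M .$$

**General losses.** For a loss $\ell$, define the minimax risk
$$\mathcal R_\ell=\inf_{\tilde\theta}\ \sup_{x\in\mathcal X}\ \mathbb E\,\ell(|\tilde\theta-\theta|).$$
Let $\mathcal R_\ell^{\rm lin}$ be the same infimum over linear estimators.

**Theorem 6.** *Let $\ell:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\ell(0)=0$ and $\ell(2t)\le D\ell(t)$ for some $D$ and all $t$. Suppose that, for some $\kappa\ge1$,*
$$\ell(\lambda t)\le\kappa\lambda^2\ell(t)\qquad\text{for all }\lambda\ge1,\ t>0.\tag{3}$$
*Then $\mathcal R_\ell^{\rm lin}\le(400\kappa)^2\,\mathcal R_\ell$ under A1 and A2. Conversely, if one constant $C$ satisfies $\mathcal R_\ell^{\rm lin}\le C\,\mathcal R_\ell$ for all designs on all cubes, then (3) holds for some $\kappa$.*

Condition (3) includes absolute error, the Huber loss, and nonconvex losses such as $\min(t^2,1)$ and $t^p$ with $0<p<1$. It fails for $t^p$ whenever $p>2$. The squared loss considered in [1] lies exactly on the boundary.

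**Remark 7.** Theorem 3 extends to Euclidean confidence balls for vector targets $B_\omega x$, with no dependence on their dimension. Define $d_V(\omega)^2$ by summing (1) over the rows of $B_\omega$. Part (i) is unchanged, and the constants $100$ and $200$ become $3200$ and $6400$. See Appendix A.3.

## 5. Examples and Limits

In this section $\mathcal X=[-1,1]^n$. Let $\bar x$ be the population mean, and let $v=\frac1n\sum_i(x_i-\bar x)^2$. The mean of a uniformly random $k$-subset has variance $c_kv$, where $c_k=\frac{n-k}{k(n-1)}\le\frac1k$.

**ESTER recovers the classical conditional answer.** Draw $k$ from any distribution on $\{1,\dots,n-1\}$, observe a uniformly random $k$-subset, and estimate $\bar x$.

For the sample mean, $\mathbb E[(\Delta_\omega^\top x)^2/c_k]=v\le\|x\|^2/n$ for all $x\in\mathbb R^n$. Hence $\mathbb E[\Delta_\omega\Delta_\omega^\top/c_k]\preceq I/n$, and pairing with $V^\star$ gives $\mathbb E[s_\omega^2/c_k]\le1$.

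In the other direction, take $V=(I+\mathbf 1\mathbf 1^\top)/2$. Gaussian conditioning gives
$$d_V(\omega)^2=\frac{(n-k)(n+1)}{2n^2(k+1)}\ge\frac{c_k}6 .$$
By (2), $\mathbb E[c_k/s_\omega^2]\le6$. So $s_\omega^2$ agrees with $c_k$ up to constants in probability, although the algorithm was never told to condition on the sample size.

**Minimizing squared error can spoil typical samples.** Let $n$ be even and fix $1\le k<n$. With probability $0.99$, observe a uniformly random $k$-subset and estimate $\bar x$. With probability $0.01$, observe nothing and estimate $x_i-\bar x$ for a uniformly random $i$.

By convexity, the best linear estimator for squared error can be taken permutation invariant. It then returns $\alpha$ times the sample mean on draws of the first kind. We have $\bar x^2+v\le1$, and both extreme cases occur, so its worst-case risk is
$$\max\big\{0.99(1-\alpha)^2,\ \ 0.01+0.99\,c_k\alpha^2\big\}.$$
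The minimum occurs at the $\alpha\in(0,1)$ where the two terms are equal, which forces $1-\alpha\ge0.1$. On the all-ones population, this estimator errs by at least $0.1$ on $99\%$ of draws, however large $k$ is.

For ESTER, apply the argument of the first example to the sample mean, with normalization $c_k$ on draws of the first kind and $1$ on the others. Since $s$ is unique, it is permutation invariant. We obtain $s_\omega^2\le c_k/0.99$ on every draw of the first kind. By (2), the mean squared error of ESTER conditional on those draws is at most $1.03/k$ for all data.

**Dependence on the confidence level.** The factor $\delta^{-1/2}$ comes from Chebyshev's inequality, but it cannot be removed in general. The two constructions below use targets with signed coefficients.

**Proposition 8.**

*(a) Let $n$ be a power of two and $\delta=1/(4n)$. There is a design on which every $\delta$-valid procedure has $\bar r_\omega\ge s_\omega/(2\sqrt\delta)$ for all $\omega$.*

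*(b) For every $\delta\le1/20$, there is a design that admits a $\delta$-valid procedure of radius $9\sqrt\delta\log(6/\delta)$. On the same design, every $\delta$-valid procedure centered at a linear estimator has $\bar r_\omega\ge1$ with probability at least $1/2$.*

By (b), the competitive factor of ESTER has the best possible dependence on $\delta$, up to a logarithm, among linearly centered intervals.

## 6. Conclusion

Every non-informative sampling design has a canonical standard error. At a fixed confidence level, it determines the shortest valid interval up to a constant on nearly every sample, and a reweighted sum of the observations attains it. The guarantee is worst-case in the values, so it does not exclude shorter intervals on especially easy data. We also leave open a constant-factor characterization that is uniform as $\delta\to0$. Proposition 8 shows that attaining one would require nonlinear estimators.

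## References

[1] J. Y. Chen, G. Valiant and P. Valiant, "Worst-case analysis for randomly collected data," *NeurIPS*, 2020. arXiv:1911.03605.

[2] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, 1952.

[3] D. R. Cox, "Some problems connected with statistical inference," *Ann. Math. Statist.*, 1958.

[4] D. Holt and T. M. F. Smith, "Post stratification," *J. Roy. Statist. Soc. A*, 1979.

[5] J. N. K. Rao, "Conditional inference in survey sampling," *Survey Methodology*, 1985.

[6] Y. Tillé, "Estimation in surveys using conditional inclusion probabilities: simple random sampling," *Int. Statist. Rev.*, 1998.

[7] J. Brown-Cohen, "Faster algorithms and constant lower bounds for the worst-case expected error," *NeurIPS*, 2021. arXiv:2112.13832.

[8] V. Kandiros, C. Pipis, C. Daskalakis and C. Harshaw, "The conflict graph design: estimating causal effects under arbitrary neighborhood interference," arXiv:2411.10908, 2024.

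[9] V. Kandiros, C. Harshaw and F. Sävje, "A design-based minimax theory for network experiments," arXiv:2608.04909, 2026.

[10] V. Karwa and E. M. Airoldi, "Minimax designs and estimators for causal inference under network interference," arXiv:2611.08560, 2026.

[11] P. M. Aronow and P. Lopatto, "Minimax unbiased estimation for finite populations with bounded outcomes," arXiv:2605.20572, 2026.

[12] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[13] T. B. Armstrong and M. Kolesár, "Optimal inference in a class of regression models," *Econometrica*, 2018.

[14] D. L. Donoho, R. C. Liu and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, 1990.

[15] R. M. Bell and T. M. Cover, "Competitive optimality of logarithmic investment," *Math. Oper. Res.*, 1980.

[16] M. Larsson, A. Ramdas and J. Ruf, "The numeraire e-variable and reverse information projection," *Ann. Statist.*, 2025.

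[17] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, 1995.

[18] R. Blei, "The Grothendieck inequality revisited," *Mem. Amer. Math. Soc.*, 2014.

[19] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque* 11, 1974.

[20] V. Vovk, A. Gammerman and G. Shafer, *Algorithmic Learning in a Random World*, Springer, 2005.

[21] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[22] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[23] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

## A. Proofs

### A.1 Preliminaries

Sums over $\omega$ in this subsection range over $\Omega_+$. If $\Omega_+$ is empty, there is nothing to prove.

**Lemma 9.** *Let $\psi:[0,\infty)\to[-\infty,\infty)$ be concave, nondecreasing, upper semicontinuous, and finite on $(0,\infty)$. Then $\sum_\omega p_\omega\psi(d_V(\omega)^2)$ has a maximizer in $\mathcal V$. For any maximizer $V^\star$, set $y^\star_\omega=d_{V^\star}(\omega)^2$. There are supergradients $w_\omega\ge0$ of $\psi$ at $y_\omega^\star$, and a linear estimator, such that*
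$$\sum_\omega p_\omega w_\omega\,\Delta_\omega^\top V\Delta_\omega\le\sum_\omega p_\omega w_\omega y_\omega^\star\qquad\text{for all }V\in\mathcal V.\tag{4}$$

*Proof.* The objective is upper semicontinuous on a compact set, so a maximizer exists. Consider
$$\mathcal D=\big\{y\in\mathbb R^{\Omega_+}:\text{ some }V\in\mathcal V\text{ has }y_\omega\le d_V(\omega)^2\text{ for all }\omega\big\}.$$
This set is convex because each $d_V(\omega)^2$ is concave in $V$. A positive definite $V$ has $d_V(\omega)>0$ on $\Omega_+$, so the interior of $\mathcal D$ meets the open positive orthant.

Extend $\psi$ by $-\infty$ on negative arguments. Then $y^\star$ maximizes $f(y)=\sum_\omega p_\omega\psi(y_\omega)$ on $\mathcal D$, and the interiors of $\mathcal D$ and of the domain of $f$ intersect. The optimality condition for concave maximization [21, Theorem 27.4] gives supergradients $w_\omega$ with
$$\sum_\omega p_\omega w_\omega(y_\omega-y^\star_\omega)\le0\qquad\text{for all }y\in\mathcal D .$$
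Each coordinate of $y$ can be decreased without leaving $\mathcal D$, so $w_\omega\ge0$.

The left side of (4) is continuous, convex in the weights, and linear in $V$. Since $\mathcal V$ is compact and convex, the minimax theorem [22] gives
$$\inf_{(a_\omega)}\max_{V\in\mathcal V}\sum_\omega p_\omega w_\omega\Delta_\omega^\top V\Delta_\omega=\max_{V\in\mathcal V}\sum_\omega p_\omega w_\omega d_V(\omega)^2=\sum_\omega p_\omega w_\omega y^\star_\omega .$$
Because $\mathcal V$ contains a positive definite matrix, the function being minimized is coercive in those $a_\omega$ for which $w_\omega>0$. It does not depend on the others. The infimum is therefore attained. ∎

**Lemma 10.** *If $\Sigma\succeq0$ and $\langle\Sigma,V\rangle\le1$ for all $V\in\mathcal V$, then there is a diagonal matrix $\Lambda\succeq\Sigma$ with $\langle\Lambda,V\rangle\le1$ for all $V\in\mathcal V$.*

*Proof.* Maximize $\langle\Sigma,V\rangle$ over $V\succeq0$ and $q\in\mathcal Q$, subject to $\operatorname{diag}V\le q$. By A2, the value is at most $1$. Slater's condition holds at $V=0$ and a strictly positive $q$. Hence there is a multiplier $\lambda\ge0$ such that, with $\Lambda=\operatorname{Diag}\lambda$,
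$$\langle\Sigma-\Lambda,V\rangle+\lambda^\top q\le1\qquad\text{for all }V\succeq0,\ q\in\mathcal Q .$$
Scaling $V$ shows that $\Sigma\preceq\Lambda$. Taking $V=0$ gives the other claim. ∎

We also use the matrix Chernoff bound in the following form.

**Lemma 11** ([23, Theorem 5.1.1]). *If $Z_1,\dots,Z_M$ are independent random $n\times n$ matrices with $0\preceq Z_j\preceq LI$, then*
$$\mathbb E\,\lambda_{\max}\Big(\sum_jZ_j\Big)\le(e-1)\,\lambda_{\max}\Big(\sum_j\mathbb EZ_j\Big)+L\log n .$$

### A.2 The bounded prior

Let $\phi(t)=\max(-4,\min(4,t))$, applied coordinatewise to vectors. For a standard normal $N$, set $\eta^2=\mathbb P(|N|>4)$. Then $\eta<0.008$.

Let $V\succeq0$ have unit diagonal. Starting from $V^0=V$, take independent vectors $G^j\sim N(0,V^j)$, where
$$V^{j+1}_{ii'}=\eta^{-2}\,V^j_{ii'}\ \mathbb P\big(|G^j_i|>4,\ |G^j_{i'}|>4\big).\tag{5}$$
Each $V^j$ has unit diagonal and is positive semidefinite by the Schur product theorem. Define
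$$Y=\sum_{j\ge0}2^{-j}\phi(G^j).$$
Then $|Y_i|\le8$. The law of $Y$ depends only on $V$.

**Lemma 12.** *Fix $A$ and $b$ with $d=d_V(A,b)>0$. There are a random element $W$ that determines $Y_A$, and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge0.6$, such that*
$$\mathbb P\big(\mathcal E\cap\{|b^\top Y-h(W)|\le\tau\}\big)\le1.6\,\tau/d$$
*for every measurable $h$ and every $\tau>0$.*

*Proof.* **Step 1: choose a layer.** Let $d_j=d_{V^j}(A,b)$. We have $d_0=d>0$ and $d_j\le\|b\|_1$ for all $j$. Hence there is a first index $J$ with $d_{J+1}\le2d_J$, and it satisfies
$$d_J\ge2^Jd,\qquad d_{J+1}\le2d_J.\tag{6}$$

**Step 2: isolate an unobserved direction.** Write $G^J_i=\langle v_i,g\rangle$, where the $v_i$ have Gram matrix $V^J$ and $g$ is standard Gaussian. The component of $\sum_ib_iv_i$ orthogonal to $\operatorname{span}\{v_i:i\in A\}$ equals $d_J\nu$ for a unit vector $\nu$. Set
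$$\rho_i=\langle v_i,\nu\rangle,\qquad T=\langle\nu,g\rangle,\qquad H=G^J-T\rho .$$
Then $T$ is standard normal and independent of $H$. Moreover, $\rho_i=0$ for $i\in A$, and $\sum_ib_i\rho_i=d_J$.

Let $W=(H,(G^j)_{j\ne J})$. It determines $Y_A$ and is independent of $T$. We can write $b^\top Y$ as $2^{-J}F_H(T)$ plus a function of $W$, where
$$F_H(t)=\sum_ib_i\,\phi(H_i+t\rho_i).$$
The function $F_H$ is continuous and piecewise linear. Outside finitely many points,
$$F_H'(t)=d_J-R_H(t),\qquad R_H(t)=\sum_ib_i\rho_i\,\mathbf 1\{|H_i+t\rho_i|>4\}.$$

**Step 3: bound the effect of clipping.** Let $a$ attain the minimum in (1) for $V^{J+1}$, and put $c=b-a$. Since $a$ is supported on $A$, where $\rho$ vanishes,
$$R_H(T)=\Big\langle\nu,\ \sum_ic_i\,\mathbf 1\{|G^J_i|>4\}\,v_i\Big\rangle .$$
By the Cauchy–Schwarz inequality and (5),
$$\mathbb E\,R_H(T)^2\le\eta^2\,c^\top V^{J+1}c=\eta^2d_{J+1}^2 .$$
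Together with (6), this gives
$$\mathbb E\,|R_H(T)|\le2\eta\,d_J.\tag{7}$$

**Step 4: find a set on which $F_H$ increases quickly.** We use Riesz's rising sun argument. Let $\Psi(t)=F_H(t)-d_Jt/2$, and define
$$S_H=\Big\{t\in[-1,1]:\ \Psi(t)=\max_{-1\le t'\le t}\Psi(t')\Big\},\qquad\mathcal E=\{T\in S_H\}.$$
The condition $t\in S_H$ is closed in $(H,t)$, so $\mathcal E$ is measurable.

Each component of $[-1,1]\setminus S_H$ is an interval whose endpoints $\alpha<\beta$ satisfy $\Psi(\beta)\le\Psi(\alpha)$. Indeed, the running maximum of $\Psi$ is constant on that interval and equals $\Psi(\alpha)$. Since $\Psi'=d_J/2-R_H$, we get
$$\frac{d_J}2(\beta-\alpha)\le\int_\alpha^\beta|R_H(t)|\,dt .$$
Summing over components shows that $[-1,1]\setminus S_H$ has length at most $\frac2{d_J}\int_{-1}^1|R_H|$.

The standard normal density varies by a factor $\sqrt e$ on $[-1,1]$. By (7) and the independence of $T$ and $H$,
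$$\mathbb P\big(T\in[-1,1]\setminus S_H\big)\le\frac{2\sqrt e}{d_J}\,\mathbb E\,|R_H(T)|\le4\sqrt e\,\eta<0.06 .$$
Since $\mathbb P(|T|\le1)>0.68$, we conclude that $\mathbb P(\mathcal E)\ge0.6$.

**Step 5: bound the probability of a good prediction.** For $t'<t$ in $S_H$, we have $\Psi(t)\ge\Psi(t')$. By (6),
$$2^{-J}\big(F_H(t)-F_H(t')\big)\ge\frac d2\,(t-t').$$
Condition on $W$. The values of $T$ in $S_H$ for which $|b^\top Y-h(W)|\le\tau$ form a set of diameter at most $4\tau/d$. Its probability is at most $4\tau/(d\sqrt{2\pi})\le1.6\,\tau/d$. ∎

**Proof of Lemma 2.** Suppose first that $V$ has unit diagonal. Take independent copies $Y^{(0)},Y^{(1)},\dots$ of the whole construction, and set
$$X=\sum_{l\ge0}\gamma_lY^{(l)},\qquad\gamma_l=\frac1{24}\Big(\frac23\Big)^l .$$
Since $\sum_l\gamma_l=1/8$, we have $|X_i|\le1$.

Fix $A$, $b$ and $h$, and let $d=d_V(A,b)$. If $d=0$, the event in the lemma is empty. Otherwise, let $W_l$ and $\mathcal E_l$ be given by Lemma 12 for copy $l$. Almost surely, some $\mathcal E_l$ occurs. We split according to the first such index $l$.

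Condition on all copies other than $l$. This determines whether $\mathcal E_0,\dots,\mathcal E_{l-1}$ all fail, which happens with probability at most $0.4^l$. Under this conditioning, $X_A$ is a function of $W_l$, and $b^\top X$ equals $\gamma_lb^\top Y^{(l)}$ plus a constant. Lemma 12 with $\tau=\varepsilon d/\gamma_l$ therefore gives
$$\mathbb P\big(|h(X_A)-b^\top X|\le\varepsilon d\big)\le\sum_{l\ge0}0.4^l\,\frac{1.6\,\varepsilon}{\gamma_l}=38.4\,\varepsilon\sum_{l\ge0}0.6^l=96\,\varepsilon .$$

For general $V$, coordinates with $V_{ii}=0$ do not affect $d_V$, and we set them to zero in $X$. On the other coordinates, write $V=\Gamma V'\Gamma$ with $\Gamma=\operatorname{Diag}(\sqrt{V_{ii}})$. Construct $X'$ for $V'$, and put $X=\Gamma X'$. The claim follows from $b^\top X=(\Gamma b)^\top X'$ and $d_V(A,b)=d_{V'}(A,\Gamma b)$. ∎

### A.3 Validity and optimality

**Proof of Theorem 3.** Apply Lemma 9 with $\psi=\log$. A positive definite matrix has finite objective, so $y_\omega^\star=s_\omega^2>0$ on $\Omega_+$. The vector $y^\star$ maximizes a strictly concave function on the convex set $\mathcal D$, so it is unique.

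(i) Here $w_\omega=1/s_\omega^2$, and the right side of (4) is $\mathbb P(\Omega_+)\le1$. The minimum in Step 2 of Algorithm 1 is thus attained and is at most $1$, which proves (2). Taking $V=xx^\top$ gives the second-moment bound. Markov's inequality gives validity.

(ii) Let $\mu$ be the law given by Lemma 2 for $V^\star$. By A2, it is supported on $\mathcal X$. Fix $\omega$, condition on the internal randomness of the estimator, and apply Lemma 2 to $(A_\omega,b_\omega)$.

(iii) If $r<\varepsilon s_\omega$, then either the interval misses $\theta$ or $|\tilde\theta-\theta|<\varepsilon s_\omega$. These events have probabilities at most $\delta$ and $100\varepsilon$, which proves the first bound.

Now fix a draw with $\bar r_\omega<s_\omega/200$. By (ii), the interval misses $\theta$ with probability at least $1/2$ under $\mu$. Averaging over draws gives $\delta\ge\frac12\mathbb P(\bar r_\omega<s_\omega/200)$. ∎

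**Proof of Corollary 4.** Sufficiency follows from Theorem 3(i), by writing the normalized error as the product of $(\hat\theta-\theta)/s_\omega$ and $s_\omega/\sigma_\omega$. Conversely, suppose that for each $\delta$ there is a constant $C_\delta$ for which the radius $C_\delta\sigma_\omega$ is $\delta$-valid along the sequence. Theorem 3(iii) then gives $\mathbb P(s_\omega>200\,C_\delta\sigma_\omega)\le2\delta$. ∎

**Proof of Remark 7.** Lemma 9 and the proof of (i) apply after summing over rows. For (ii), fix $\omega$ with $s_\omega>0$. The map
$$Q(\xi)=d_{V^\star}(A_\omega,B_\omega^\top\xi)^2$$
is a positive semidefinite quadratic form with trace $s_\omega^2$. For an independent standard Gaussian $\xi$, we have $\mathbb EQ^2\le3s_\omega^4$. The Paley–Zygmund inequality gives $\mathbb P(Q\ge s_\omega^2/4)\ge3/16$.

For any fixed $z$, we also have $\mathbb P(|\xi^\top z|>2\|z\|)<1/16$. Thus, whenever the error vector $z$ satisfies $\|z\|<\varepsilon s_\omega$, the event $|\xi^\top z|<4\varepsilon\sqrt{Q(\xi)}$ has probability at least $1/8$ over $\xi$.

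For each fixed $\xi$, Lemma 2 bounds the probability of that event under $\mu$ by $400\varepsilon$. By Fubini's theorem, $\mathbb P(\|z\|<\varepsilon s_\omega)\le3200\varepsilon$. Part (iii) follows as before. ∎

### A.4 Unknown designs

**Proof of Theorem 5.** Let $\hat P$ be the empirical distribution of the $M$ draws. By exchangeability, the conditional law of $\omega_M$ given $\hat P$ is $\hat P$. Theorem 3(i), applied conditionally, gives validity.

Now suppose that the draws are independent, and let $\Delta_\omega$ and $s_\omega$ belong to the true design. By (2) and Lemma 10, there is a diagonal matrix $\Lambda\succeq\mathbb E[\Delta_\omega\Delta_\omega^\top/s_\omega^2]$ with $\langle\Lambda,V\rangle\le1$ on $\mathcal V$. Every $\Delta_\omega$ lies in the range of $\Lambda$. Using the pseudoinverse, define $u_\omega=\Lambda^{-1/2}\Delta_\omega/s_\omega$, with $u_\omega=0$ outside $\Omega_+$. Then
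$$\mathbb E\,u_\omega u_\omega^\top\preceq I,\qquad\mathbb E\|u_\omega\|^2\le n .$$

Let $\hat V$ be the matrix chosen for $\hat P$, and put $U=\Lambda^{1/2}\hat V\Lambda^{1/2}$. Then $U\succeq0$ and $\operatorname{tr}U\le1$. Writing $u_j=u_{\omega_j}$, we obtain from (1) that
$$\hat s^2\le\Delta_{\omega_M}^\top\hat V\Delta_{\omega_M}=s_{\omega_M}^2\,u_M^\top Uu_M .$$

Set $K=M/\log(2n)$ and $Z_j=M^{-1}u_ju_j^\top\mathbf 1\{\|u_j\|^2\le K\}$. The matrix $U$ is a symmetric function of the draws. By exchangeability and Lemma 11,
$$\mathbb E\big[u_M^\top Uu_M\,\mathbf 1\{\|u_M\|^2\le K\}\big]=\mathbb E\Big\langle U,\sum_jZ_j\Big\rangle\le e-1+\frac{K\log n}M<3 .$$
Two applications of Markov's inequality give $\mathbb P(\hat s>ts_{\omega_M})\le3/t^2+n/K$. ∎

### A.5 A design on which reweighting has heavy tails

**Lemma 13.** *Fix $q\in(0,1]$. There is a sequence of designs on cubes, indexed by $m\to\infty$, with the following properties.*

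*(i) There are a prior and a set of draws of probability $1-o(1)$ such that, on each of these draws, every choice of linear weights has absolute error at least $1$ with prior probability at least $q/8$.*

*(ii) There is an estimator whose absolute error is always at most $2m$ and which satisfies, for all data and all $t\ge0$,*
$$\mathbb P\big(|\tilde\theta-\theta|>t\sqrt q\big)\le3e^{-t/2}+\pi_m,\qquad\pi_m=2m\,e^{-q\sqrt m/18}.$$

*Proof.* Index the population by $z\in\{-1,1\}^m$, and let $f_j=2^{-m}\sum_zx_zz_j$. Bessel's inequality gives $\sum_jf_j^2\le1$.

A draw consists of $k=\lceil\sqrt m\rceil$ independent uniform points $z^1,\dots,z^k$, whose values are observed, and an independent vector $u\in\{-1,0,1\}^m$. The coordinates of $u$ are independent, and each equals $+1$ or $-1$ with probability $q/2$ each. The target is $\theta=\sum_ju_jf_j$.

(i) The prior chooses $j$ uniformly and sets $x_z=z_j$, so that $\theta=u_j$. On a fixed draw, a linear estimate has the form $\alpha^\top\zeta_j$, where $\alpha\in\mathbb R^k$ and $\zeta_j=(z^1_j,\dots,z^k_j)$.

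With probability $1-o(1)$, the support $S$ of $u$ has at least $qm/2$ elements. Condition on such an $S$ and on the sampled points. Homogeneous halfspaces in $\mathbb R^k$ have VC dimension $k$. By the Sauer–Shelah lemma, at most $(m+1)^k$ patterns $(\operatorname{sign}\alpha^\top\zeta_j)_{j\in S}$ arise as $\alpha$ varies, where $\operatorname{sign}0=1$.

The signs $(u_j)_{j\in S}$ are uniform. By Hoeffding's inequality, a fixed pattern disagrees with them in fewer than $|S|/4$ places with probability at most $e^{-|S|/8}$. Since $(m+1)^ke^{-qm/16}\to0$, with probability $1-o(1)$ every pattern has at least $qm/8$ disagreements. Each disagreement gives $|\alpha^\top\zeta_j-u_j|\ge1$.

(ii) Let $\tilde f_j=\frac1k\sum_lx_{z^l}z^l_j$ and $\tau=\sqrt q/3$. Use the thresholded estimator
$$\tilde\theta=\sum_ju_j\tilde f_j\,\mathbf 1\{|\tilde f_j|>2\tau\}.$$
Its error is $\sum_ju_jc_j$, where $c_j=\tilde f_j\mathbf 1\{|\tilde f_j|>2\tau\}-f_j$. In particular, the absolute error is at most $2m$.

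By Hoeffding's inequality, $\max_j|\tilde f_j-f_j|\le\tau$ with probability at least $1-\pi_m$. On this event, a retained coordinate has $|c_j|\le\tau\le|f_j|$, and a discarded coordinate has $|c_j|=|f_j|\le3\tau$. Hence $\sum_jc_j^2\le1$ and $\max_j|c_j|\le\sqrt q$.

The vector $u$ is independent of the $c_j$. Conditionally on sampled points in this event, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_ju_jc_j\Big|>t\sqrt q\Big)\le2\exp\Big(-\frac{t^2}{2+2t/3}\Big).$$
The right side is at most $3e^{-t/2}$ for $t\ge2$. For $t<2$, the claimed bound exceeds $1$. ∎

**Proof of Proposition 8.** (a) Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix. Choose $\omega$ uniformly, and set $A_\omega=\emptyset$ and $b_\omega=h_\omega/n$. For every $V\in\mathcal V$, we have $\sum_\omega d_V(\omega)^2=\operatorname{tr}V/n\le1$. By Jensen's inequality, $V=I$ is optimal in Step 1, so $s_\omega=n^{-1/2}$.

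On the draw $\omega$, the populations $\pm h_\omega$ are indistinguishable and have targets $\pm1$. If $\bar r_\omega<1$, one of these targets is missed with conditional probability at least $1/2$. The failure probability on that population is then at least $1/(2n)>\delta$. Hence $\bar r_\omega\ge1=s_\omega/(2\sqrt\delta)$.

(b) Apply Lemma 13 with $q=20\delta$ and large $m$. Taking $t=2\log(6/\delta)$ in part (ii) gives a $\delta$-valid radius $t\sqrt q\le9\sqrt\delta\log(6/\delta)$.

Suppose that a linearly centered procedure has $\bar r_\omega<1$ with probability greater than $1/2$. By part (i), its failure probability under the prior is at least $(1/2-o(1))\,q/8>\delta$. It is therefore not $\delta$-valid. ∎

### A.6 General losses

**Proof of Theorem 6.** Assume (3), and define
$$\psi(y)=\inf_{\tau>0}\ \ell(\tau)\Big(1+\frac y{\tau^2}\Big),\qquad y\ge0 .$$
This function is concave, nondecreasing and upper semicontinuous, with $\psi(0)=0$. It satisfies
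$$\ell(t)/\kappa\le\psi(t^2)\le2\ell(t).\tag{8}$$
For the upper bound, take $\tau=t$. For the lower bound, use monotonicity when $\tau\ge t$ and (3) when $\tau<t$.

Apply Lemma 9 to $\psi$, and write $d_\omega=d_{V^\star}(\omega)$ for the resulting maximizer. The supergradient inequality gives
$$\psi\big((\Delta_\omega^\top x)^2\big)\le\psi(d_\omega^2)+w_\omega\big((\Delta_\omega^\top x)^2-d_\omega^2\big).$$
Average over draws, and use (4) with $V=xx^\top$ together with (8). Draws outside $\Omega_+$ contribute zero. We obtain
$$\mathcal R_\ell^{\rm lin}\le\kappa\,\mathbb E\,\psi(d_\omega^2)\le2\kappa\,\mathbb E\,\ell(d_\omega).$$

Under the prior of Lemma 2 for $V^\star$, every estimator has absolute error at least $d_\omega/200$ with probability at least $1/2$ on each draw. Therefore
$$\mathcal R_\ell\ge\frac12\,\mathbb E\,\ell(d_\omega/200)\ge\frac{\mathbb E\,\ell(d_\omega)}{2\kappa\cdot200^2}.$$
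The two bounds give $\mathcal R_\ell^{\rm lin}\le(400\kappa)^2\mathcal R_\ell$.

For the converse, fix $t>0$ and $\lambda\ge1$. Take the designs of Lemma 13 with $q=\lambda^{-2}$, and multiply their targets by $\lambda t$. Part (i) gives
$$\liminf_{m\to\infty}\mathcal R_\ell^{\rm lin}\ge\frac{\ell(\lambda t)}{8\lambda^2}.$$

The rescaled estimator of part (ii) has absolute error at most $2m\lambda t$. Its absolute error exceeds $2^jt$ with probability at most $3e^{-2^{j-1}}+\pi_m$. By the doubling condition,
$$\mathcal R_\ell\le\ell(t)\Big(1+\sum_{j\ge0:\ 2^j\le2m\lambda}D^{j+1}\big(3e^{-2^{j-1}}+\pi_m\big)\Big).$$
The total coefficient of $\pi_m$ grows polynomially in $m$, so its contribution vanishes as $m\to\infty$. Thus $\limsup_m\mathcal R_\ell\le C_D\,\ell(t)$, where
$$C_D=1+3\sum_{j\ge0}D^{j+1}e^{-2^{j-1}}<\infty .$$
If $\mathcal R_\ell^{\rm lin}\le C\,\mathcal R_\ell$ for all designs, it follows that $\ell(\lambda t)\le8CC_D\,\lambda^2\ell(t)$, which is (3). ∎
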